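# The Limits of Surrogate Design for Online Ranking with Feedback at the Top

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning to rank when only the relevances of the top $k$ of $m$ documents are revealed. Chaudhuri and Tewari (2016) obtained dimension-free $O(T^{2/3})$ regret for three convex surrogates. We ask how much can be gained by changing both the algorithm and the surrogate. For every locally Lipschitz surrogate, the minimax regret is $\rho T+O(T^{2/3}\log T)$, where $\rho$ is the value of a one-round game. We then prove an $\Omega(T^{2/3})$ lower bound, for $k\le m-2$, for every surrogate that meets a weak ranking requirement and can be written with arithmetic, exp, log and max. The last restriction is necessary: a DCG calibrated surrogate built on a Cantor set attains any exponent strictly between $\frac{2m-1}{3m-1}$ and $\frac23$. With top-1 feedback, no calibrated surrogate with a smooth Bayes risk goes below $\frac{2m-1}{3m-1}$.

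## 1 Introduction

A ranking system is judged on the whole list it displays, but users typically rate only the first few documents. Chaudhuri and Tewari (2016) model this as a game in which the learner scores the documents of a query, pays a surrogate loss on the full relevance vector, and sees the top $k$ relevances. They prove $O(T^{2/3})$ regret for the squared, KL and RankSVM surrogates, using unbiased gradient estimates. They also prove $\Omega(T)$ regret for NDCG calibrated surrogates when $k=1$. The surrogate is the designer's choice, so one would like to know which other rates a better choice could give.

Later work on this feedback model classified particular ranking measures on a fixed set of items (Chaudhuri and Tewari, 2017; Zhang and Tewari, 2023). It rests on the theory of finite partial monitoring games (Bartók et al., 2014), which does not cover real-valued scores or document features. Outside finite games, the classification can fail badly: with infinitely many outcomes, every exponent in $[1/2,1]$ occurs (Lattimore, 2022). Side information has been treated under stochastic or regression models (Bartók and Szepesvári, 2012; Kirschner et al., 2020; Balagopalan et al., 2026). The closest adversarial result is the dimension-free $\tilde O(T^{2/3})$ bound of Foster and Krishnamurthy (2018) for the ramp loss under bandit feedback.

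Our first contribution is a dichotomy. We determine the minimax regret of every surrogate up to an additive $O(T^{2/3}\log T)$, without convexity or gradient estimates. The linear term is a contextual analogue of the one-round quantities of Rustichini (1999) and Perchet (2011); for finite games, the corresponding rate is due to Kwon and Perchet (2017). We then prove an $\Omega(T^{2/3})$ lower bound for all ranking surrogates given by formulas. Up to one logarithm, their regret is therefore either $T^{2/3}$ or $T$.

Our second contribution is an example that breaks this barrier, together with a matching limit on how far such examples can go. The example borrows the idea behind Whitney's (1935) function that is non-constant on a connected set of critical points.

All results concern the dependence on $T$. Constants may be large in $m$, and the strategies are not computationally efficient.

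## 2 Preliminaries

Relevance vectors $R$ lie in $\mathcal Y=\{0,\dots,n\}^m$, and $G(x)=2^x-1$. We write $\|\cdot\|$ for the sup norm and $|\cdot|$ for the Euclidean norm. A *surrogate* is a function $\phi:\mathbb R^m\times\mathcal Y\to[0,\infty)$ that is locally Lipschitz in the score vector $s$. We view $\phi(s)$ as a vector in $\mathbb R^{\mathcal Y}$. For a distribution $p$ on $\mathcal Y$, the *Bayes risk* is $L(p)=\inf_s\langle\phi(s),p\rangle$, and the *excess risk* of $s$ is $\langle\phi(s),p\rangle-L(p)$.

A score vector *puts $A\subset[m]$ on top* if $s_i>s_j$ for all $i\in A$, $j\notin A$. The surrogate *forces $A$ at $p$* if the score vectors that do not put $A$ on top have excess risk bounded away from zero. It has *bounded minimizers* if, for every compact set of full-support distributions, some cube $[-B,B]^m$ contains a risk minimizer for each of them. A surrogate with bounded minimizers is:

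- **sound** if it forces $A$ whenever $R_i>R_j$ with probability one for all $i\in A$, $j\notin A$;
- **calibrated** (for DCG) if it forces $A$ whenever $\mathbb E\,G(R_i)>\mathbb E\,G(R_j)$ for all $i\in A$, $j\notin A$.

A surrogate is **explicit** if each $\phi(\cdot,R)$ is definable in the real field with exponentiation. This covers every finite formula built from constants, arithmetic, exp, log, max, min and case distinctions by inequalities.

**Illustrative Examples:** The squared, KL, ListNet and NDCG-normalized squared surrogates are explicit and sound. Their risks are coercive (modulo shifts, for ListNet), and their minimizers respect unanimous preferences strictly.

RankSVM is also explicit and sound. Shrinking gaps larger than 1 between consecutive sorted scores increases no hinge term, so minimizers are bounded. If a unanimously preferred set is not on top, raising its scores saves at least 1.

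## 3 Problem Setting and a Regret Formula

**Formal problem setting:** An oblivious adversary fixes $(X_t,R_t)_{t\le T}$, where $X_t\in\mathbb R^{m\times d}$ has rows of Euclidean norm at most 1. In round $t$, the learner sees $X_t$, chooses $s_t\in\mathbb R^m$, and ranks by $s_t$, breaking ties as it likes. It observes the entries of $R_t$ on the top $k$ documents. The dimension-free minimax regret is
$$\mathrm{Reg}_T=\sup_d\ \inf_{\text{learner}}\ \sup_{(X_t,R_t)}\ \Big(\mathbb E\sum_t\phi(s_t,R_t)-\min_{|w|\le U}\sum_t\phi(X_tw,R_t)\Big).$$
Positive constants $c,C$ may depend on $\phi,m,n,k,U$, but never on $d$ or $T$.

**Relation between feedback and regret:** Let $V_S\subset\mathbb R^{\mathcal Y}$ be the functions that depend only on $(R_i)_{i\in S}$, and let $V=\sum_{|S|=k}V_S$. Write $q\sim p$ if the distributions $q$ and $p$ have the same $k$-wise marginals, that is, $q-p\perp V$. Let $\mathcal A$ be the convex hull of $\{\phi(s):s\in\mathbb R^m\}$, and set
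$$\rho=\sup_{d,X,p}\ \inf_{a\in\mathcal A}\ \max_{q\sim p}\ \max_{|w|\le U}\ \langle a-\phi(Xw),q\rangle .$$
This is the one-round regret of a learner who is told all $k$-wise marginals.

**Theorem 3.1.** *For every surrogate, every $k$ and $U$, and all $T\ge2$,*
$$\rho T\le \mathrm{Reg}_T\le\rho T+C\,T^{2/3}\log T .$$

The main obstacle is that loss differences outside $V$ have no unbiased estimator. We replace them by one-sided bounds that lie in $V$, using a form of the Lipschitz stability of linear programs (cf. Mangasarian and Shiau, 1987).

**Lemma 1.** *There is $\kappa$, depending only on $V$, such that every distribution $p$ admits a $\kappa$-Lipschitz map $\Theta_p:\mathbb R^{\mathcal Y}\to V$ with*
$$\Theta_p(b)\le b\ \text{ coordinatewise},\qquad \langle\Theta_p(b),p\rangle=\min_{q\sim p}\langle b,q\rangle .$$

**Discussion:** No surrogate has an exponent strictly between $2/3$ and $1$. If $\phi(s)-\phi(0)\in V$ for all $s$, the best comparator for $p$ is best for every $q\sim p$, so $\rho\le0$. This includes the non-convex SmoothDCG surrogate, written as a loss.

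That condition is not necessary. Take RankSVM with $m=2$, binary relevance and $k=1$. Its gradient does not decompose over coordinates of $R$ when $|s_1-s_2|>1$. Yet $s_1-s_2=\operatorname{sign}(\mathbb ER_1-\mathbb ER_2)$ is always optimal, so $\rho\le 0$.

## 4 Impossibility of $o(T^{2/3})$ Regret for Explicit Surrogates

A compact convex set $P$ of full-support distributions is *blind* if its members share their marginal on some $k$-set $S_0$ and $\phi$ forces $S_0$ at each of them. Learning anything within $P$ then requires playing a bad ranking. For $p,p'\in P$, put
$$\eta=\|p-p'\|_1,\qquad J=L\big(\tfrac{p+p'}2\big)-\tfrac12\big(L(p)+L(p')\big).$$

**Lemma 2.** *Let $P$ be blind, with minimizers in $[-B,B]^m$, and let $U\ge2B$. There is $c>0$ with the following property. If distinct $p,p'\in P$ have minimizers $s,s'$ in this cube, and $\delta\in(0,2B]$ satisfies $\|s-s'\|\le\delta$, then for all $T$,*
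$$\mathrm{Reg}_T\ge c\min\{TJ,\ (\delta\eta)^{-2}\}.$$

**Theorem 4.1.** *Let $k\le m-2$. Let $\phi$ be explicit, and either calibrated, or sound with $n\ge2$. For every sufficiently large $U$, $\mathrm{Reg}_T=\Omega(T^{2/3})$. Hence $\mathrm{Reg}_T=\Theta(T)$ if $\rho>0$, and otherwise $\mathrm{Reg}_T$ is of order $T^{2/3}$ up to a factor $\log T$.*

*Proof. (Sketch)* We find a blind segment on which $L$ is not affine. For an explicit surrogate, $L$ either has a corner there, or is strictly curved at a point where the minimizer moves smoothly. At a corner, $J\asymp\eta$ and $\delta\asymp1$. At a curved point, $J\asymp\eta^2$ and $\delta\asymp\eta$. Lemma 2 gives $T^{2/3}$ in both cases. ∎

The construction uses dimension $d=O(T^{1/3})$. Full proofs of all results are in the supplement.

## 5 A Calibrated Surrogate with Regret Below $T^{2/3}$

Lemma 2 suggests an escape: nearby distributions should have minimizers that are unusually far apart.

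### 5.1 Construction

Let $m\ge2$ and $r=m-1$. Fix $\beta\in(1,m/r)$, and put $\lambda=2^{-m/(r\beta)}<1/2$. Define
$$v_i(R)=\frac12+\frac{G(R_i)-G(R_m)}{4G(n)},\qquad i\le r.$$

We encode $z\in[0,1)^r$ as a score vector. Interleave the binary digits of its $r$ coordinates into one sequence $b_1,b_2,\dots$, using terminating expansions where possible. Deal these digits out to $m$ coordinates:
$$\psi_i(z)=\sum_{j\ge1}b_{(j-1)m+i}\,\lambda^j\in[0,1).$$
Let $o(z)$ be a permutation of $(2,4,\dots,2m)$ ordered like $(z_1,\dots,z_r,\frac12)$, with ties broken by index. Put $s(z)=o(z)+\psi(z)$, and let $K$ be the closure of the set of these vectors.

If the digit sequences of $z$ and $z'$ first differ at position $\ell$, then
$$\|z-z'\|\le2\cdot2^{-\ell/r},\qquad \|\psi(z)-\psi(z')\|\asymp\lambda^{\ell/m}=2^{-\ell/(r\beta)}.\tag{1}$$
The lower estimate uses $\lambda<1/2$. Also, $o(z)\ne o(z')$ implies $\|s(z)-s(z')\|\ge1$. So the decoding $s(z)\mapsto z$ extends to a map $g$ on $K$ with
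$$\|g(s)-g(s')\|\le C_0\|s-s'\|^\beta.\tag{2}$$
In particular $g$ is Lipschitz on $K$. Extend it coordinatewise to a Lipschitz map $\mathbb R^m\to[0,1]^r$, and define
$$\phi_\beta(s,R)=|g(s)-v(R)|^2+\Gamma\operatorname{dist}(s,K).$$
The distance is in the sup norm, and $\Gamma=\Gamma(m,\beta)$ is a constant fixed in the proof.

### 5.2 Regret Bounds

**Theorem 5.1.** *The surrogate $\phi_\beta$ is Lipschitz and calibrated, and its Bayes risk is a quadratic polynomial. Let $\alpha=\frac{\beta+1}{2\beta+1}$. For $1\le k<m$, $U\ge4m+2$ and large $T$,*
$$c\,T^\alpha\le\mathrm{Reg}_T\le C\,T^\alpha\log T .$$
*Thus every exponent in $\big(\frac{2m-1}{3m-1},\frac23\big)$ occurs.*

**Theorem 5.2.** *Let $\phi$ be any calibrated surrogate, let $U$ be sufficiently large, and suppose $\mathrm{Reg}_T=O(T^\alpha)$.*

*(a) If $k<m$ and $L$ is $C^2$ on the full-support distributions, then $\alpha\ge\frac{2m-k}{3m-k}$.*

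*(b) If $k\le m-2$, then $\alpha\ge\frac{4m-2k-2}{7m-3k-3}>\frac12$, with no assumption on $L$.*

**Discussion:** With top-1 feedback, the infimum of the exponents of calibrated surrogates with $C^2$ Bayes risk is exactly $\frac{2m-1}{3m-1}$. Without smoothness, part (b) still excludes $\sqrt T$ regret, and its bound tends to $4/7$ as $m/k$ grows. We do not know whether (b) is tight.

The surrogate $\phi_\beta$ is not a practical proposal. It gains by making it expensive for a linear comparator to fit small differences between queries. It is also non-convex, and whether a convex, non-explicit surrogate can escape Theorem 4.1 remains open.

## 6 Supplementary

**Proof of Lemma 1:** The linear program $\max\{\langle\theta,p\rangle:\theta\in V,\ \theta\le b\}$ is feasible, since $V$ contains the constants. Its dual is $\min_{q\sim p}\langle b,q\rangle$.

Call $I\subset\mathcal Y$ a *basis* if the evaluations at its points form a basis of $V^*$. Let $A_Ib$ be the element of $V$ that agrees with $b$ on $I$, and put $\kappa=\max_I\|A_I\|$. Call $p$ *generic* if, as a functional on $V$, it lies in no proper subspace spanned by evaluations. Generic distributions are dense.

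For generic $p$, let $\mathcal I(p)$ be the set of bases that support some $q\sim p$. The support of a basic optimal dual solution is such a basis $I$. By complementary slackness, the primal optimum is unique and equals $A_Ib$. Conversely, if $I\in\mathcal I(p)$ and $A_Ib\le b$, then $A_Ib$ is optimal. So the closed convex cones $\{b:A_Ib\le b\}$, for $I\in\mathcal I(p)$, cover $\mathbb R^{\mathcal Y}$, and the optimum $\Theta_p$ equals $A_I$ on each. Splitting a segment among these cones shows that $\Theta_p$ is $\kappa$-Lipschitz.

Only finitely many maps arise in this way. An arbitrary $p$ is therefore a limit of generic distributions that share one map, and that map remains optimal in the limit. ∎

**Tools for the upper bounds:** We use chaining with a quadratic offset, as in Rakhlin and Sridharan (2014). The covers come from a mistake bound, as in Ben-David et al. (2009).

Fix $d$ and $T$. Rounding each $X_t$ to a finite $1/T$-net changes comparator losses by $O(1)$ in total. So we may assume there are finitely many sequences $\omega=(X_t,R_t)_t$. The finite regret vectors of learners, indexed by $\omega$, form a convex set. By separation, it suffices to bound the expected regret against each known prior on $\omega$. Let $w^*=w^*(\omega)$ be a best comparator.

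Our learners explore in each round independently with probability $\gamma$. To explore, they play $s=0$ with a uniformly random $k$-set $S_t$ ranked first. This adds $O(\gamma T)$ to the loss. In other rounds we set $S_t=\emptyset$ and discard the feedback.

Let $H_t$ consist of $X_1,\dots,X_t$ and the sets and relevances from earlier explorations. Let $p_t$ be the law of $R_t$ given $H_t$, and write
$$\xi_t(\theta)=\langle\theta,p_t\rangle-\theta(R_t).$$

**Lemma 3.** *Let $\theta_t^1,\dots,\theta_t^N\in V$ be functions of $H_t$, and let $\iota\in[N]$ be a function of $\omega$. For every $\mu>0$,*
$$\mathbb E\sum_t\xi_t(\theta_t^\iota)\le\mu\,\mathbb E\sum_t\|\theta_t^\iota\|^2+\frac{C\log N}{\mu\gamma}.$$
*If all the norms are at most $b$, the left side is at most $Cb\sqrt{T\log N/\gamma}$.*

*Proof.* Fix linear maps $\Pi_S:V\to V_S$ that sum to the identity. Let $I_t$ indicate exploration, and put $\hat\xi_t(\theta)=I_t\binom mk\gamma^{-1}\xi_t(\Pi_{S_t}\theta)$.

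Given $(H_t,S_t)$, the variable $\hat\xi_t(\theta_t^i)$ has mean zero and magnitude at most $C_1I_t\|\theta^i_t\|/\gamma$. It is determined by $H_t$ and the exploration data of round $t$. By Hoeffding's lemma, for $x>0$ each
$$Y_i=x\sum_t\hat\xi_t(\theta_t^i)-\frac{x^2C_1^2}{2\gamma^2}\sum_tI_t\|\theta_t^i\|^2$$
has $\mathbb Ee^{Y_i}\le1$. Hence $\mathbb EY_\iota\le\log N$.

Both $\theta_t^\iota$ and $p_t$ are functions of $(\omega,S_1,\dots,S_{t-1})$, which is independent of $S_t$. So in $\mathbb EY_\iota$ we may replace $\hat\xi_t$ by $\xi_t$ and $I_t$ by $\gamma$. Take $x=2\mu\gamma/C_1^2$. The last claim follows by optimizing $\mu$. ∎

**Lemma 4.** *Let $\delta_j=U2^{-j}$. There is a family of at most $(2mT+1)^{4^j}$ experts, each predicting a point of $[-U,U]^m$ from $X_1,\dots,X_t$, with the following property. For every $\omega$, some expert $u^j$ has $\|u_t^j-X_tw^*\|\le\delta_j$ for all $t$.*

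*Proof.* Start at $w=0$. While some row $x$ of the current matrix has $|\langle x,w^*-w\rangle|>\delta_j$, add $\pm\delta_jx$ to $w$, with the sign of that inner product. Each update lowers $|w^*-w|^2$ by at least $\delta_j^2$, so there are at most $4^j$ updates. An expert is a list of at most $4^j$ triples (round, row, sign). It replays these updates and predicts $X_tw$, clipped to the cube. ∎

We take $u^0=0$ and $j_1=\lceil\log_2T\rceil$. The number of tuples $(u^0,\dots,u^j)$ has logarithm $O(\delta_j^{-2}\log T)$.

**Proof of Theorem 3.1:**

*Lower bound.* Fix $X$, $p$ and a learner with finite worst-case regret. Repeat $X$, and draw $R_t$ independently from some $q\sim p$. The law of the learner's plays does not depend on $q$, so neither does $\bar a=T^{-1}\sum_t\mathbb E\phi(s_t)\in\mathcal A$. The expected regret is at least $T\max_w\langle\bar a-\phi(Xw),q\rangle$. Maximize over $q$, then over $X$ and $p$.

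*Upper bound.* Choose $a_t\in\mathcal A$, as a function of $(X_t,p_t)$, whose value in the definition of $\rho$ is at most $\rho+1/T$. When not exploring, play a random score with mean loss vector $a_t$. Define
$$\theta_t(s)=\Theta_{p_t}\big(\phi(s)-a_t+(\rho+1/T)\mathbf 1\big).$$
For $s=X_tw^*$, Lemma 1 gives $\langle\theta_t(s),p_t\rangle\ge0$, and hence
$$a_t(R_t)-\phi(s,R_t)\le\rho+1/T-\theta_t(s)(R_t)\le\rho+1/T+\xi_t(\theta_t(s)).$$
The maps $\theta_t$ are $C$-Lipschitz on $[-U,U]^m$. Write
$$\theta_t(s)=\theta_t(0)+\sum_{j=1}^{j_1}\big[\theta_t(u_t^j)-\theta_t(u_t^{j-1})\big]+\big[\theta_t(s)-\theta_t(u_t^{j_1})\big].$$
Apply $\xi_t$, sum over $t$ and take expectations. The first term contributes zero and the last $O(1)$. Level $j$ has norm $O(\delta_j)$, so by Lemma 3 it contributes $O(\sqrt{T\log T/\gamma})$. The regret is thus at most
$$\rho T+O\big(\gamma T+\log T\sqrt{T\log T/\gamma}\big).$$
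Take $\gamma=\min\{1,T^{-1/3}\log T\}$. ∎

**Two facts for the lower bounds:**

*Continuity.* The infimum of $\langle\phi(s),p\rangle$ over any fixed nonempty set of scores is continuous in $p$. It is upper semicontinuous as an infimum of linear functions. It is lower semicontinuous because $\phi\ge0$ and nearby distributions satisfy $p'\ge(1-\epsilon)p$. So forcing a set is an open condition, and its margin is uniform on compact sets.

*Perturbing the means.* Let $p_0$ be a full-support product distribution under which $G(R_i)$ has mean $g_i$ and variance $\sigma_i^2$. For small $\tau\in\mathbb R^m$, put
$$p_\tau(R)=p_0(R)\Big(1+\sum_i\tau_i\frac{G(R_i)-g_i}{\sigma_i^2}\Big).\tag{3}$$
This family is affine in $\tau$ and has mean gains $g_i+\tau_i$. Its marginal on $S$ depends only on $\tau_S$. Suppose $\phi$ is calibrated and, at some $\tau$, the mean gains on a $k$-set $S$ strictly exceed the others. Then small changes of $\tau$ outside $S$ give a blind set.

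**Proof of Lemma 2:** We use Assouad's method. Let $D=\lfloor4B^2/\delta^2\rfloor\ge2B^2/\delta^2$, $\bar s=(s+s')/2$ and $u=(s-s')/2$. In dimension $D+1$, for $j\in[D]$ and $\epsilon\in\{\pm1\}^D$, define
$$X^{(j)}=\frac{\bar s\,e_0^\top+\sqrt D\,u\,e_j^\top}{\sqrt2B},\qquad w_\epsilon=\sqrt2B\Big(e_0+D^{-1/2}\sum_j\epsilon_je_j\Big).$$
The rows have norm at most 1, $|w_\epsilon|=2B$, and $X^{(j)}w_\epsilon=\bar s+\epsilon_ju$.

Draw $\epsilon$ uniformly. In each round draw $j$ uniformly and reveal it along with $X^{(j)}$. Draw $R_t$ from $p$ if $\epsilon_j=1$, and from $p'$ otherwise. The comparator $w_\epsilon$ has no excess risk. So the expected regret is at least the learner's total expected excess risk, which we call $\mathcal E$.

Let $N_j$ count the rounds with index $j$ in which the top set differs from $S_0$, and let $N=\sum_jN_j$. Blindness gives $\mathcal E\ge c_0\mathbb EN$.

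Let $\mathrm{TV}_j$ be the total variation distance between the laws of the transcript given $\epsilon_j=1$ and given $\epsilon_j=-1$. The excess risks of any score under $p$ and $p'$ sum to at least $2J$. Each pair $(t,j)$ therefore contributes at least $(J/D)(1-\mathrm{TV}_j)$, and
$$\mathcal E\ge TJ\Big(1-\frac1D\sum_j\mathrm{TV}_j\Big).$$

Flipping $\epsilon_j$ changes the law of the feedback only in rounds counted by $N_j$. Each such round contributes KL divergence at most $C\eta^2$, because probabilities in $P$ are bounded below. The chain rule, Pinsker's inequality and Jensen's inequality give
$$\frac1D\sum_j\mathrm{TV}_j\le\sqrt{C\eta^2\,\mathbb EN/D}.$$
So either $\mathbb EN\ge D/(4C\eta^2)$ or $\mathcal E\ge TJ/2$. ∎

**Proof of Theorem 4.1:**

*A blind segment on which $L$ is not affine.* In the sound case, let $R$ and $R'$ give grade 2 to the first $k$ documents. Let $R$ give grade 1 to document $k+1$, let $R'$ give grade 1 to document $k+2$, and set all other grades to 0.

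Every mixture of the two point masses forces $[k]$. The endpoints also force $[k]\cup\{k+1\}$ and $[k]\cup\{k+2\}$ respectively. No score puts both sets on top, so the endpoints have $J>0$. By continuity, we can mix in a little of the uniform distribution while keeping $[k]$ forced and $J>0$.

In the calibrated case, use (3) with $g_1=\dots=g_k>g_{k+1}=\dots=g_m$, and vary $\tau_{k+1}$ in a small symmetric interval. The endpoints force opposite orders of documents $k+1$ and $k+2$, so again $J>0$.

*Choosing the pair.* Write the segment as $(p_x)_{x\in[0,1]}$, and let $f(x)=L(p_x)$. The real exponential field is o-minimal (Wilkie, 1996). In such a structure, every definable family of nonempty sets has a definable selection, and every definable function on an interval is $C^2$ outside a finite set (van den Dries, 1998, Chapters 6 and 7). So we can choose minimizers $s(x)\in[-B,B]^m$ such that $f$ and $s$ are $C^2$ outside a finite set. We apply Lemma 2 to $p_{x\pm h}$, for which $\eta\asymp h$.

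- Suppose $f''(x)<0$ at some interior $x$ outside the finite set. Then $J\ge ch^2$, and we may take $\delta=Ch$. The bound is $c\min\{Th^2,h^{-4}\}$. Take $h=T^{-1/6}$.
- Otherwise the concave function $f$ is piecewise affine, so it has an interior corner $x$. Then $J\ge ch$, and we take $\delta=2B$. The bound is $c\min\{Th,h^{-2}\}$. Take $h=T^{-1/3}$.

Both cases give $\Omega(T^{2/3})$. The dichotomy now follows from Theorem 3.1. ∎

**Proof of Theorem 5.1:**

*Calibration.* Let $\bar v=\mathbb E_pv(R)$. The Bayes risk is $\mathbb E_p|v|^2-|\bar v|^2$, attained at $s(\bar v)\in[0,2m+1]^m$. The excess risk is $|g(s)-\bar v|^2+\Gamma\operatorname{dist}(s,K)$.

Any sequence of scores with vanishing excess risk has a subsequence converging to some $s\in K$ with $g(s)=\bar v$. The coordinates of this $s$ are distinct, and their order weakly sorts $(\bar v,\frac12)$, hence also the mean gains. The same order holds late in the subsequence. This proves calibration.

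*Lower bound.* Use (3) with distinct $g_i$, of which $g_1$ is the smallest, and vary only $\tau_1$. This gives a blind segment along which only $\bar v_1$ changes and $o(\bar v)$ is constant.

For small $h=2^{-j}$, choose $p,p'$ so that $\bar v_1$ is the left endpoint and the midpoint of a dyadic interval of length $h$. Then $\eta\asymp h$ and $J=h^2/16$. The first $jr$ interleaved digits agree, so (1) allows $\delta=Ch^{1/\beta}$. Lemma 2 gives $c\min\{Th^2,h^{-2-2/\beta}\}$. This is of order $T^\alpha$ for $h\asymp T^{-\beta/(4\beta+2)}$.

*Approximating the comparator.* Fix $j_0\le j_1$ with $\delta:=\delta_{j_0}\le1$. Consider one round, and drop the subscript $t$. Let $y^j$ be a nearest point of $K$ to $u^j$, chosen by a fixed rule. Put $z^{j_0}=g(y^{j_0})$. For $j>j_0$, put
$$z^j=\begin{cases}g(y^j)&\text{if }\|g(y^j)-z^{j-1}\|\le C_0(9\delta_j)^\beta,\\ z^{j-1}&\text{otherwise.}\end{cases}$$
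Thus $\|z^j-z^{j-1}\|=O(\delta_j^\beta)$ always.

Let $s=X_tw^*$ and $\Delta=\operatorname{dist}(s,K)$. We have $\|y^j-s\|\le2\delta_j+\Delta$. If $\delta_j\ge\Delta$, then $\|y^j-y^{j-1}\|\le9\delta_j$. So (2) and induction give $z^j=g(y^j)$ at all such levels.

Let $i$ be the last such level in $[j_0,j_1]$, or $j_0$ if there is none. Then $z^i=g(y^i)$ and $\delta_i\le2\Delta+\delta_{j_1}$. The later increments sum to $O(\delta_i)$, and $g$ is Lipschitz. Hence
$$\|z^{j_1}-g(s)\|\le C_2(\Delta+\delta_{j_1}),$$
where $C_2$ depends only on $m$ and $\beta$. We fix $\Gamma=2rC_2$, so that
$$|z^{j_1}-v(R)|^2\le\phi_\beta(s,R)+O(1/T).\tag{4}$$

*Upper bound.* When not exploring, play $s(\hat z)$, where $\hat z=\mathbb E_{p_t}v$. Then
$$|\hat z-v(R_t)|^2-|z^{j_1}-v(R_t)|^2=2\,\xi_t\big(\langle\hat z-z^{j_1},v(\cdot)\rangle\big)-|\hat z-z^{j_1}|^2 .$$
The last term is at most $-\frac12|\hat z-z^{j_0}|^2+O(\delta^{2\beta})$. Each $v_i$ lies in $V$, so we can split $\hat z-z^{j_1}$ along the chain and apply Lemma 3 to each piece.

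- For $\hat z-z^{j_0}$, take $\mu=1/(8r)$. The negative term absorbs the quadratic term of Lemma 3, leaving $O(\log T/(\gamma\delta^2))$.
- Level $j>j_0$ contributes $O(\delta_j^{\beta-1}\sqrt{T\log T/\gamma})$. Since $\beta>1$, these terms sum geometrically. By the AM–GM inequality, the sum is $O(T\delta^{2\beta}+\log T/(\gamma\delta^2))$.

Together with (4), this bounds the regret by
$$O\Big(\gamma T+T\delta^{2\beta}+\frac{\log T}{\gamma\delta^2}\Big).$$
Take $\gamma=\delta^{2\beta}$ and $\delta\asymp(\log T/T)^{1/(4\beta+2)}$. ∎

The last proof uses a standard fact about convex functions.

**Lemma 5.** *Let $F$ be continuous and convex on a closed ball, and let $\tau$ be an interior point. Then one of the following holds.*

*(i) The subgradients of $F$ at interior points cover a nonempty open set.*

*(ii) There is a convex combination $\tau=\sum_j\lambda_j\tau^j$ of boundary points, with all $\lambda_j>0$, such that $F(\tau)=\sum_j\lambda_jF(\tau^j)$.*

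*Proof.* If (ii) fails, separate $(\tau,F(\tau))$ from the convex hull of the epigraph over the boundary, which is closed. This gives an affine function $a$ with $a\le F$ on the boundary and $a(\tau)>F(\tau)$. For every small $z$, the function $F-a-\langle z,\cdot\rangle$ then has an interior minimum, which proves (i). ∎

**Proof of Theorem 5.2:** We may assume $\frac12\le\alpha<\frac23$. Put $\nu=\alpha/(1-\alpha)\in[1,2)$. On a blind set, apply Lemma 2 with $T=\lceil1/(J\delta^2\eta^2)\rceil$ whenever $J>0$. Comparing with $\mathrm{Reg}_T\le CT^\alpha$ gives, for all pairs,
$$J^\nu\le C\,\|s-s'\|^2\eta^2 .\tag{5}$$

We use the families (3) and the convex function $F(\tau)=-L(p_\tau)$. In case (ii) of Lemma 5, a minimizer at $\tau$ is also a minimizer at every $\tau^j$. By calibration, one ranking then weakly sorts the mean gains at all the $\tau^j$.

This has the following consequence.

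$(\ast)$ Take a group of documents with equal $g_i$. Vary the coordinates of all but one of them in a small ball about 0, and keep the other coordinates at 0. Then case (i) holds on this ball.

Indeed, vectors that are sorted the same way within the group and average to 0 must be constant on the group. They are therefore 0, and cannot be boundary points.

*Part (a).* Take all $g_i$ equal, and let $\tau$ range over a small ball $\Omega\subset\mathbb R^m$ about 0. We claim that some interior $\tau$ with distinct coordinates has a Hessian $\nabla^2F(\tau)$ that is positive definite on every coordinate hyperplane.

If the Hessian is nonsingular somewhere, the claim follows by continuity. Otherwise the image of $\nabla F$ is null, by the area formula, so (ii) holds at every interior point of $\Omega$. By $(\ast)$ and the area formula on the hyperplane $\tau_m=0$, the Hessian has rank $m-1$ at points arbitrarily near 0. By continuity, we may take such points to have distinct coordinates.

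At each such point, $F$ is affine on the convex hull in (ii). That hull is therefore a chord of $\Omega$ in the direction of the Hessian's kernel, and its ends are weakly sorted by one ranking. As the points tend to 0, a subsequence of the chords tends to a diameter whose ends $\pm u$ are sorted by one ranking. So $u$ is a multiple of $(1,\dots,1)$. Late in the subsequence, the kernel vector has no zero coordinate, which proves the claim.

Fix this $\tau$, and vary only its $m-k$ smallest coordinates in a small ball. The result is a blind set on which $J\ge c\eta^2$. By (5), $\|s-s'\|\ge c\eta^{\nu-1}$.

The ball contains $c\epsilon^{-(m-k)}$ points that are $\epsilon$-separated. Their minimizers are $c\epsilon^{\nu-1}$-separated in a fixed cube of $\mathbb R^m$. Letting $\epsilon\to0$ gives $m-k\le m(\nu-1)$, that is, $\alpha\ge\frac{2m-k}{3m-k}$.

*Part (b).* Take $g_1=\dots=g_k>g_{k+1}=\dots=g_m$. Vary $\tau_{k+1},\dots,\tau_{m-1}$ in a small ball of dimension $r'=m-k-1$. This set is blind. Let $\Omega'$ be the concentric closed ball of half the radius.

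Since $\|s-s'\|\le2B$, inequality (5) gives
$$F(\tau+h)+F(\tau-h)-2F(\tau)\le C|h|^{2/\nu}.$$
As $2/\nu>1$, the function $F$ is differentiable on $\Omega'$. For small $h$, its Bregman divergence satisfies $D_F(\tau+h,\tau)\le C|h|^{2/\nu}$.

Let $\tau,\bar\tau\in\Omega'$ and $y=\nabla F(\tau)-\nabla F(\bar\tau)$. Comparing $F(\tau-h)$ with the tangent plane at $\bar\tau$ gives
$$D_F(\tau,\bar\tau)\ge\langle y,h\rangle-C|h|^{2/\nu}.$$
Choose $h$ parallel to $y$ with length $c|y|^{\nu/(2-\nu)}$, which is admissible because gradients are bounded on $\Omega'$. This yields $D_F(\tau,\bar\tau)\ge c|y|^{2/(2-\nu)}$.

If $\bar\tau$ is the midpoint of $\tau$ and $\tau'$, then $2J=D_F(\tau,\bar\tau)+D_F(\tau',\bar\tau)$. Hence
$$J\ge c\,\zeta^{2/(2-\nu)},\qquad\text{where }\zeta=|\nabla F(\tau)-\nabla F(\tau')|.\tag{6}$$

The subdifferential of a finite convex function is single-valued and differentiable at almost every point (Alexandrov's theorem; see Mignot, 1976). Apply this to the conjugate of $F|_{\Omega'}$, whose subdifferential is bounded and contains $\tau$ at the point $\nabla F(\tau)$. By $(\ast)$, the gradients cover an open set. So there is a set $Z$ of gradients, of positive outer measure, on which $\eta\le C\zeta$ for all pairs.

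On $Z$, inequalities (5) and (6) give
$$\|s-s'\|\ge c\,\zeta^{2(\nu-1)/(2-\nu)}.$$
The set $Z$ contains $c\epsilon^{-r'}$ points that are $\epsilon$-separated. The packing argument of part (a) now gives $r'(2-\nu)\le2m(\nu-1)$. Therefore
$$\alpha\ge\frac{2m+2r'}{4m+3r'}=\frac{4m-2k-2}{7m-3k-3}.\qquad∎$$
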